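# On the Classes of Discrete Polymatroids Arising from Vector Linear Solutions of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muralidharan and Rajan characterized the vector linear solvability of a network by the existence of a suitable representable discrete polymatroid. We determine the range of this correspondence. If $n$ edges of a network are marked and one more is contracted, every solution leaves a representation of a discrete polymatroid on $n$ elements. It is shown that a class of such representations, over all finite fields at once, comes from a single network if and only if it is recursively enumerable and closed under isomorphism, direct sums, and extension and restriction of scalars. The network can be chosen so that solutions of polynomial dimension suffice if and only if the class is also in NP. Subject to bounds on running time and field size, the dimensions of the solutions can be prescribed as well. As a consequence, the sets of fields and dimensions in which a network is linearly solvable are classified, up to finitely many dimensions over each field.

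## I. Introduction and Background

Coding at the intermediate nodes of a network was proposed in [1], and linear codes were shown in [2] to suffice for multicast. For general demands, scalar linear solutions correspond to representable matroids [3], [4]. In [5], Muralidharan and Rajan proved that $k$-dimensional vector linear solutions over $\mathbb F_q$ correspond to $\mathbb F_q$-representable discrete polymatroids whose largest element rank is $k$. They extended this to fractional solutions in [6].

The theorem of [5] attaches a family of representable discrete polymatroids to each network. It does not say which families occur, or which sets of pairs $(q,k)$ can satisfy the criterion. The network construction in [5] starts from one discrete polymatroid and turns its representations into solutions, but it does not control the other solutions.

For $k=1$, it was shown in [7] that networks can express arbitrary systems of integer polynomial equations. For vector solutions, there are networks that are solvable in a given finite or cofinite set of characteristics [8], or exactly in the dimensions divisible by a given integer [9], [10]. Networks whose set of characteristics changes with the dimension were given in [11]. Noncommutative equations were encoded in multi-linear representations of matroids in [12], and the existence of such representations was shown to be undecidable in [13]. These representations are related to networks in [14].

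More recently, linear rank inequalities were shown to be undecidable [15], [16], and non-computable sets of characteristics were obtained for matroids over division rings [17]. The closest work known to us is [18], which describes linear images of entropy and rank cones in terms of recursive enumerability. Passing to a closed cone identifies a polymatroid with its multiples, adds limit points and forgets the representation. The present paper concerns exact solutions, and its results are the following.

- The classes of representations obtained as a fixed minor of the solutions of a network are determined exactly, over all finite fields simultaneously. Apart from the closure properties of linear algebra, recursive enumerability is the only restriction. Polynomial dimension corresponds exactly to NP (Theorem 1).
- The field, the dimension and the discrete polymatroid can be prescribed together. This requires that they be generated in nondeterministic time $O(\sqrt k)$, with $\log q$ at most a small power of $k$ (Theorem 2).
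- The sets of pairs $(q,k)$ satisfying the criterion of [5] are classified up to finitely many $k$ for each $q$. The possible greatest common divisors of the solvable dimensions, as functions of $q$, are classified exactly (Theorem 3).

Theorem 1 is modelled on Higman's embedding theorem [19], its refinement for NP [20], and Fagin's theorem [21]. The passage from equations to networks is a von Staudt construction, as in [7], [12]. The idea of deriving infinitely many commutation relations from finitely many, used in Lemma 4, goes back to Baumslag [22].

***Notations:*** We write $\lceil n\rfloor=\{1,\dots,n\}$, with $n=0$ allowed. The column space and rank of a matrix are denoted by $\operatorname{im}$ and $\operatorname{rk}$. Vector spaces are finite dimensional, $q$ is a prime power, and $k\ge1$. "Recursively enumerable" is shortened to r.e.

## II. Preliminaries

### A. Network Coding

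A network is a finite directed acyclic graph with edge set $\mathcal E$ and a non-empty set $\mathcal S\subseteq\mathcal E$ of input edges, one for each message. Each node may demand some of the messages. The set $In(v)$ consists of the edges entering $v$. The set $Out(v)$ consists of the edges leaving $v$ and the input edges of the messages that $v$ demands.

In a $k$-dimensional linear code over $\mathbb F_q$, the messages are row vectors in $\mathbb F_q^k$. An edge $e$ carries their concatenation multiplied by a matrix $M_e$ with $k$ columns. In a solution, the spaces $V_e=\operatorname{im}M_e$ satisfy:

- **(S1)** $\dim V_e\le k$ for all $e$, and the spaces $V_e$, $e\in\mathcal S$, are independent and of dimension $k$.
- **(S2)** $V_e\subseteq\sum_{e'\in In(v)}V_{e'}$ for every node $v$ and every $e\in Out(v)$.

Conversely, if a family of subspaces satisfies (S1) and (S2), then by acyclicity all its members lie in the sum of the input spaces. Choosing bases gives a linear solution. We therefore call such a family a *solution*.

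### B. Discrete Polymatroids and Their Representations

A discrete polymatroid is identified with its rank function $r$, an integer-valued, monotone, submodular set function with $r(\emptyset)=0$. Let $r_{\max}=\max_i r(\{i\})$. A representation is a family of subspaces $V_i$ with $r(X)=\dim\sum_{i\in X}V_i$ for all $X$.

**Definition 1** ([5], in terms of ranks). A network is *discrete polymatroidal* with respect to $r$ if there is a map $f$ from $\mathcal E$ to the ground set such that

- **(DN1)** $f$ is injective on $\mathcal S$;
- **(DN2)** $r(f(\mathcal S))=|\mathcal S|\,r_{\max}$;
- **(DN3)** $r(f(In(v)))=r(f(In(v)\cup Out(v)))$ for every node $v$.

If $r$ is representable over $\mathbb F_q$ and $r_{\max}=k\geq1$, we call $(r,f)$ a $(q,k)$-*witness*.

**Theorem A** ([5, Theorem 1]). *A $k$-dimensional solution over $\mathbb F_q$ exists exactly when a $(q,k)$-witness exists.*

More precisely, for any representation of a witness, the spaces $V_e=V_{f(e)}$ satisfy (S1) and (S2). Every solution arises in this way, with $f$ the identity map.

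**Definition 2.** An *arrangement* is a tuple $\mathbf V=(V_1,\dots,V_n)$ of subspaces of a vector space over a finite field $K$. It represents a discrete polymatroid on $\lceil n\rfloor$, and its *size* is $\dim\sum_iV_i+\log_2|K|$. An isomorphism is a linear bijection $\sum V_i\to\sum V_i'$ that takes each $V_i$ onto $V_i'$.

A class of arrangements is *closed* if it is closed under isomorphism, under direct sums over the same field, and under extension and restriction of scalars along every homomorphism of finite fields.

An arrangement is encoded by a prime $p$, a monic polynomial $\varphi(\theta)$ irreducible modulo $p$, and square matrices $Y_1,\dots,Y_n$ of equal order. Here $K=\mathbb F_p[\theta]/(\varphi)$ and $V_i=\operatorname{im}Y_i$. Matrix entries are polynomials in $\theta$, and all coefficients are taken in $\{0,\dots,p-1\}$. Integers are written in binary, and polynomials and matrices are written in full. A class is r.e., or in NP, if its set of encodings is.

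**Definition 3.** A *marked network* is a network with distinguished edges $e_0,e_1,\dots,e_n$. The *marked minor* of a solution is the arrangement
$$\big((V_{e_i}+V_{e_0})/V_{e_0}\big)_{i\in\lceil n\rfloor}.$$
The same formula defines the marked minor of a representation of a witness $(r,f)$. Its rank function depends only on the witness:
$$\rho(X)=r\big(\{f(e_i):i\in X\cup\{0\}\}\big)-r\big(\{f(e_0)\}\big).$$
The *profile* $\mathcal P(\mathcal N)$ of a marked network $\mathcal N$ is the set of triples $(q,k,\rho)$ obtained from its $(q,k)$-witnesses, for all $q$ and $k$.

For $n=0$, the profile is just the set of pairs $(q,k)$ for which the criterion of Theorem A holds.

**Example 1.** Let $e_1$ combine two messages $z$ and $w$, and let a receiver that sees $e_1$ and $w$ demand $z$. Up to an invertible factor, $e_1$ carries $z+wX$ for an arbitrary matrix $X$. If $e_0$ is the input edge of $z$, the marked minor is $\operatorname{im}X$. Thus the contraction allows the marked spaces to have dimension much smaller than $k$.

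### C. Matrix Equations and Machines

A *system* is a finite set of polynomial equations with integer coefficients in noncommuting unknowns. It is solved in $k\times k$ matrices, or equivalently in operators on a vector space.

Additional unknowns allow us to require that a block matrix be invertible, to name its inverse, or to require that two block matrices be similar. They also express conditions of the form
$$\sum_i\operatorname{rk}P_i=\sum_j\operatorname{rk}Q_j. \tag{1}$$
To see this, form the block diagonal matrices $P$ and $Q$ and border them with zeros to a common square size. Then (1) says that $GPH=Q$ for some invertible $G$ and $H$.

A *machine* is a nondeterministic multi-tape Turing machine that starts on blank tapes and writes an output on each accepting run.

## III. Vector Linear Solvability and Classes of Discrete Polymatroids

The theorems of this section rest on two constructions, which are given in Section IV.

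**Lemma 1.** *Consider a system whose unknowns include $Z_{ji}$, $j\in\lceil h\rfloor$, $i\in\lceil n\rfloor$. Let $Z_i$ be the block column with entries $Z_{1i},\dots,Z_{hi}$. There is a marked network such that, for all $q$ and $k$, the marked minors of its $k$-dimensional solutions over $\mathbb F_q$ are, up to isomorphism, exactly the arrangements $(\operatorname{im}Z_1,\dots,\operatorname{im}Z_n)$ given by solutions of the system in $k\times k$ matrices over $\mathbb F_q$.*

Next, let $M$ be a machine whose output consists of a fixed number of square matrices $Y_i$ over $\mathbb Z_{\ge0}[\theta]$ and a fixed number of integers $N_j\ge0$. A *block* is a triple $(R,W,\Theta)$, where $R$ is an accepting run, $W$ is a non-zero vector space, and $\Theta$ is an operator on $W$.

**Lemma 2.** *There are a system, with unknowns including $\hat Y_i,P_j,Q_j$, and positive integers $\tau(R)$ such that the following hold over every field.*

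*(a) In every solution, the underlying space is a direct sum of spaces $W^{\tau(R)^2}$, one for each of finitely many blocks $(R,W,\Theta)$. Each summand is invariant under $\hat Y_i,P_j,Q_j$. On it, $\hat Y_i$ is the matrix $Y_i(\Theta)$ bordered by zeros, and*
$$\operatorname{rk}P_j+\operatorname{rk}Q_j=N_j\dim W,$$
*where $Y_i$ and $N_j$ are the outputs of $R$.*

*(b) Every block occurs as the only summand of such a solution.*

*(c) If $R$ has $T$ steps and its output matrices occupy $\lambda$ symbols, then*
$$\tau(R)=O\Big(T+\lambda^{c_0}+\sum_j\sqrt{N_j}\Big).$$
*The exponent $c_0$ is absolute, and the implied constant depends only on $M$.*

**Theorem 1.** *For a class $\mathcal C$ of arrangements of $n$ subspaces over finite fields, the following are equivalent.*

1. *$\mathcal C$ is, up to isomorphism of its members, the class of all marked minors of solutions of some marked network.*
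2. *$\mathcal C$ is, up to isomorphism of its members, the class of all marked minors of representations of witnesses of some marked network.*
3. *The class of arrangements isomorphic to members of $\mathcal C$ is closed and r.e.*

*Moreover, a closed class is in NP if and only if it has such a network in which every member comes from a solution of dimension bounded by a fixed polynomial in the size of that member.*

*Proof.* We may assume that $\mathcal C$ is closed under isomorphism. Statements 1 and 2 are equivalent by the remark following Theorem A.

Assume statement 1. Conditions (S1) and (S2) are preserved by direct sums, by extension of scalars, and by restriction of scalars from $L$ to $K$. The new dimensions are $k+k'$, $k$ and $[L:K]k$, respectively. Taking the marked minor commutes with these operations, so $\mathcal C$ is closed. Membership is certified by a solution together with an isomorphism, so $\mathcal C$ is r.e. If the dimension is polynomially bounded, this certificate shows that $\mathcal C$ is in NP.

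Assume statement 3. Let $M$ guess an encoding $(p,\varphi,Y_1,\dots,Y_n)$, verify its membership in $\mathcal C$, and output it, with $p$ and $\varphi$ regarded as $1\times1$ matrices. To the system of Lemma 2 add the equations
$$\hat p=0,\qquad \hat\varphi=0. \tag{2}$$
Apply Lemma 1 with $h=1$ and $Z_{1i}=\hat Y_i$.

A block over $\mathbb F_q$ satisfies (2) exactly when $\mathbb F_q$ has characteristic $p$ and $\varphi(\Theta)=0$. In that case $W$ is a module over $\mathbb F_q[\theta]/(\varphi)$. This ring is a product of fields, because $\varphi$ is separable modulo $p$. Hence:

$(*)$ $W$ is a direct sum of finite extension fields $L$ of $\mathbb F_q$. On each of them $\Theta$ is multiplication by a root of $\varphi$, and this root defines a homomorphism from $K=\mathbb F_p[\theta]/(\varphi)$ to $L$.

Let $\mathbf V\in\mathcal C$ be the arrangement that the run of this block outputs. By Lemma 2(a), a summand $L$ contributes to $(\operatorname{im}\hat Y_i)_i$ the arrangement obtained from $\mathbf V$ by extending scalars to $L$ and restricting them to $\mathbb F_q$. Since $k\ge1$, there is at least one block. Every marked minor is thus a non-empty direct sum of members of $\mathcal C$, and so belongs to $\mathcal C$.

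Conversely, let $\mathbf V\in\mathcal C$ be defined over $K$, and let $R$ be a run that outputs it. Take $W=K$, with $\Theta$ the multiplication by $\theta$. By Lemma 2(b), $\mathbf V$ is the marked minor of a solution of dimension $\tau(R)^2$.

Finally, every arrangement has, up to isomorphism, an encoding of length polynomial in its size. If $\mathcal C$ is in NP, then $M$ can be chosen to output this encoding in polynomially many steps. By Lemma 2(c), $\tau(R)^2$ is then polynomial in the size. ∎

To state the consequences for discrete polymatroids, call a triple $(q,k,\rho)$ *admissible* if $\rho$ is representable over $\mathbb F_q$ and $\rho(\{i\})\le k$ for all $i\in\lceil n\rfloor$. A set of triples is *closed* if it obeys the following rules for all $m\ge1$.

- **(C1)** With $(q,k,\rho)$ and $(q,k',\rho')$, it contains $(q,k+k',\rho+\rho')$.
- **(C2)** With $(q,k,\rho)$, it contains $(q^m,k,\rho)$.
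- **(C3)** With $(q^m,k,\rho)$, it contains $(q,mk,m\rho)$.

Closed sets of pairs $(q,\rho)$ or $(q,k)$ are defined by omitting one coordinate. The first part of the proof above shows that every profile is a closed r.e. set of admissible triples.

**Corollary 1.** *A set of pairs $(q,\rho)$ is obtained from a profile by omitting $k$ if and only if it is closed and r.e., and each $\rho$ is representable over the corresponding $\mathbb F_q$.*

*Proof.* Necessity was just noted. For sufficiency, apply Theorem 1 to the class of all representations of members of the set. ∎

**Example 2.** For an operator $X$ on a non-zero space $W$, consider the four subspaces $W\oplus0$, $0\oplus W$, the diagonal and the graph of $X$. Let $X$ range over the operators all of whose eigenvalues, in an algebraic closure, have prime multiplicative order. Up to isomorphism, the resulting class is closed and r.e., so a single network has exactly these marked minors. All their rank functions are multiples of that of $U_{2,4}$. Theorem 1 therefore controls information that ranks do not record.

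The next theorem prescribes the dimension $k$ as well.

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\mathcal F$ be a closed set of admissible triples, let $M$ be a machine all of whose outputs belong to $\mathcal F$, and let $c>0$. There is a marked network whose profile is contained in $\mathcal F$ and contains every triple $(q,k,\rho)$ that has $\log q\le ck^\varepsilon$ and is output by a run of at most $c\sqrt k$ steps.*

*Proof.* Extend $M$ so that, after producing $(q,k,\rho)$, it guesses and verifies a prime $p$ and a monic $\varphi$, irreducible modulo $p$, with $q=p^{\deg\varphi}$. This takes time polynomial in $\log q$. Its output matrices are $p$ and $\varphi$. Its output integers are $N_*=k$ and $N_X=\rho(X)$ for $X\subseteq\lceil n\rfloor$.

Take the system of Lemma 2, together with (2). Since $\rho(X)\le nk$, a sufficiently small absolute $\varepsilon$ ensures that every triple satisfying the two bounds has a run with $\tau(R)=O(\sqrt k)$. Fix an integer $b$ such that $\tau(R)^2\le bk$ for these runs.

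Replace every unknown $G$ by a $b\times b$ array of unknowns. Add a further array $\pi$, require $\pi^2=\pi$ and $G=\pi G\pi$ for each $G$, and multiply the constant terms of the original equations by $\pi$. A solution of the new system in $k\times k$ matrices gives a solution of the old one on $\operatorname{im}\pi$. Every solution of the old system on a space of dimension at most $bk$ arises in this way.

Now add unknowns $Z_{ji}$, $i,j\in\lceil n\rfloor$, and the following conditions of the form (1):
$$\operatorname{rk}I_k=\operatorname{rk}P_*+\operatorname{rk}Q_*,\qquad
\operatorname{rk}\,[Z_i]_{i\in X}=\operatorname{rk}P_X+\operatorname{rk}Q_X. \tag{3}$$
Here $I_k$ is the value of the constant $1$, and $[Z_i]_{i\in X}$ places the block columns side by side. Apply Lemma 1.

Let $(q,k,\rho)$ be in the profile of the resulting network. Let the blocks of a corresponding solution have outputs $(q_\nu,k_\nu,\rho_\nu)$ and spaces $W_\nu$. By (3),
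$$(k,\rho)=\sum_\nu(\dim W_\nu)\,(k_\nu,\rho_\nu).$$
By $(*)$, $W_\nu$ is a direct sum of fields whose orders $q^m$ are powers of $q_\nu$. For each such field, (C2) and (C3) give $(q,mk_\nu,m\rho_\nu)\in\mathcal F$. The sum is non-empty because $k\geq1$, so (C1) gives $(q,k,\rho)\in\mathcal F$.

Conversely, let $(q,k,\rho)$ be an output satisfying the two bounds. Use a single block with $W=\mathbb F_q$ and $\Theta$ a root of $\varphi$. Its space has dimension at most $bk$. By admissibility, $\rho$ is represented by the column spaces of some $nk\times k$ matrices $Z_i$. These satisfy (3). ∎

**Corollary 2.** *Let $\mathcal G$ be a set of admissible triples that is in NP when all numbers are written in binary, and in which $q$ is bounded by a polynomial in $k$. Then the smallest closed set containing $\mathcal G$ is exactly the profile of a marked network.*

*Proof.* A machine can guess and verify each member of $\mathcal G$ in time polynomial in $\log(k+1)$. Apply Theorem 2 with $c$ large, and use the fact that profiles are closed. ∎

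**Example 3.** Take $n=0$ and $\mathcal G=\{(p,k):p\text{ prime},\ k\ge p\}$. This gives one network that has a $k$-dimensional solution over $\mathbb F_q$ exactly when $k$ is at least the characteristic $p$. The condition $k\ge p$ can be replaced by $k\in A_p$, for any additive semigroups $A_p\subseteq\{p,p+1,\dots\}$ such that this relation between $p$ and $k$ is in NP.

For a network $\mathcal N$, let $S_q(\mathcal N)$ be the set of dimensions of its solutions over $\mathbb F_q$. We put $\gcd\emptyset=0$.

**Theorem 3.**

*(a) Every closed r.e. set $\mathcal F$ of admissible triples contains a profile that includes $(q,tk,t\rho)$ for each $(q,k,\rho)\in\mathcal F$ and all sufficiently large $t$. The threshold for $t$ depends on the triple.*

*(b) For every network, $\{(q,k):k\in S_q(\mathcal N)\}$ is closed and r.e. Conversely, for every closed r.e. set $\Sigma$ of pairs, there is a network such that each $S_q(\mathcal N)$ is obtained from $\{k:(q,k)\in\Sigma\}$ by deleting finitely many elements.*

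*(c) A function $d$ from prime powers to $\mathbb Z_{\ge0}$ has the form $d(q)=\gcd S_q(\mathcal N)$ for some network if and only if the set $\{(q,k):d(q)\mid k\}$ is r.e. and*
$$d(q^m)\mid d(q)\quad\text{and}\quad d(q)\mid m\,d(q^m)\qquad\text{for all }q,m.$$

*Proof.* (a) Let $M$ guess and verify a member of $\mathcal F$, guess $t\ge1$ in binary, and output $(q,tk,t\rho)$. For a fixed member, the running time is polynomial in $\log(t+1)$. Both bounds of Theorem 2 therefore hold for large $t$.

(b) The first assertion holds for every profile. For the second, apply (a) with $n=0$. For each $(q,k)\in\Sigma$, the semigroup $S_q(\mathcal N)$ contains two consecutive multiples of $k$. It therefore has the same greatest common divisor as $\{k:(q,k)\in\Sigma\}$. The claim follows, since a non-empty additive semigroup of positive integers contains all large multiples of its greatest common divisor.

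(c) The divisibility conditions are necessary by (C2) and (C3). Also, $d(q)\mid k$ exactly when $k$ is a difference of two members of $S_q(\mathcal N)$, which is an r.e. condition. Conversely, the stated conditions make $\{(q,k):d(q)\mid k\}$ closed and r.e., so (b) applies. ∎

**Example 4.** The deletions in (b) cannot be avoided, even for decidable $\Sigma$. List the networks effectively as $\mathcal N_1,\mathcal N_2,\dots$, and let $p_i$ be the $i$th prime. Let $\Sigma$ contain all pairs with $k\ge2$. Let it contain the pairs $(p_i^m,1)$ exactly when $1\notin S_{p_i}(\mathcal N_i)$. This set is closed and decidable, but it disagrees with $\mathcal N_i$ at $(p_i,1)$.

## IV. Construction of the Networks

### A. Networks from Matrix Equations

Each message enters the network at a node of its own. To form a *signal* from some messages and earlier signals, send them to a new node, and join this node by one edge to a second new node. That edge is the signal. Messages and signals reach their users along edges leaving the nodes that they enter. In any solution, these distributing edges can be made to carry exact copies without changing any signal.

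We write $\sigma_1,\dots,\sigma_l\vdash\sigma$ if $\sigma$ vanishes for every choice of messages for which $\sigma_1,\dots,\sigma_l$ vanish. In a linear code, this means that $\sigma$ is a linear function of $\sigma_1,\dots,\sigma_l$.

**ALGORITHM 1**

*Step 1:* By naming subexpressions, rewrite the given system as $X_1=1$ together with equations of the form $X_r=X_s+X_uX_v$. The equation $X_0=X_0+X_0X_1$ supplies a zero, and negative terms are moved to the other side.

*Step 2:* Take messages $x,y,z,w_1,\dots,w_h$, and let $e_0$ be the input edge of $z$. Form the following signals. The first message in each list is called the *pivot*.

- For each unknown $X_v$: $a_v$ from $(y,x)$, $b_v$ from $(z,y)$, and $c_v$ from $(z,x)$.
- For each equation $X_r=X_s+X_uX_v$: a signal $d$ from $(z,x,y)$.
- For $j\in\lceil h\rfloor$: $g_j$ from $(w_j,x)$.
- For $i\in\lceil n\rfloor$: the marked edge $e_i$ from $(z,w_1,\dots,w_h)$.

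*Step 3:* For each of these signals, add a receiver that sees the signal and its non-pivot messages and demands the pivot. For $a_1$, $b_1$ and each $g_j$, add another receiver with the roles of the two messages exchanged.

*Step 4:* List the implications
$$a_v,b_1\vdash c_v,\qquad a_1,b_v\vdash c_v \tag{4}$$
for each unknown $X_v$,
$$y,c_s\vdash d,\qquad x,b_v\vdash d,\qquad a_u,d\vdash c_r \tag{5}$$
for each equation $X_r=X_s+X_uX_v$, and
$$e_i,\ g_j,\ (w_l)_{l\ne j}\vdash c_v \tag{6}$$
whenever $X_v$ is the unknown $Z_{ji}$.

For each listed implication $\sigma_1,\dots,\sigma_l\vdash\sigma$, add a new message $\xi$, a signal $\sigma'$ formed from $\xi$ and $\sigma$, and two receivers. The first sees $\sigma'$, $\xi$ and the non-pivot messages of $\sigma$, and demands the pivot of $\sigma$. The second sees $\sigma',\sigma_1,\dots,\sigma_l$ and demands $\xi$.

*Proof of Lemma 1.* The receivers of Step 3 succeed exactly when the coefficients of their demanded messages are invertible. After multiplying each signal by an invertible matrix, we may write
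$$a_v=y-x\alpha_v,\qquad b_v=z-y\beta_v,\qquad c_v=z-xX_v,$$
$$d=z-x\kappa-y\mu,\qquad g_j=w_j-x\delta_j,\qquad e_i=z-\sum_jw_j\zeta_{ji}.$$
The matrices $\alpha_1,\beta_1,\delta_j$ are invertible. Changing bases in $y$, $z$ and the $w_j$, we may take them to be identity matrices. These normalizations preserve the isomorphism class of the marked minor.

In Step 4, write $\sigma'=\xi P+\sigma Q$. The first receiver forces $Q$ to be invertible. The second forces $P$ to be invertible, as is seen by setting all other messages to zero. Suppose that $\sigma_1,\dots,\sigma_l$ vanish at a choice of messages where $\sigma\ne0$. With $\xi=-\sigma QP^{-1}\ne0$, the second receiver sees only zeros, which is impossible. So the implication holds. Conversely, if it holds, then $\sigma'=\xi+\sigma$ serves both receivers.

Now (4) says that $\alpha_v=\beta_v=X_v$. Given this, (5) says that $\kappa=X_s$, $\mu=X_v$ and $X_r=X_s+X_uX_v$. Finally, (6) says that $\zeta_{ji}=Z_{ji}$. Thus the normalized signals of Step 2 extend to a network solution exactly when they come from a solution of the system. Taking the quotient by $V_{e_0}$ removes the coefficient of $z$ from $e_i$ and leaves $\operatorname{im}Z_i$. ∎

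### B. Equations That Force a Grid

The first step is to express nilpotency by one system that works in all dimensions and characteristics.

**Lemma 3.** *An operator $X$ is nilpotent if and only if $X-1$ is invertible and $X'=X(X-1)^{-1}$ has the following properties.*

*(i) $X'$ is similar to $X$.*

*(ii) $XX'$ is similar to $PXP+(1-P)X(1-P)$ for some idempotent $P$ with $(1-P)XP=0$.*

*Proof.* For necessity, it suffices to treat a nilpotent Jordan block of order $m$. Corresponding powers of $X'$ and $X$ have equal ranks, which gives (i). In the same way $XX'$ is similar to $X^2$, whose Jordan blocks have orders $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. The coordinate projection $P$ onto $\ker X^{\lfloor m/2\rfloor}$ gives (ii).

For sufficiency, let $\Omega$ be the set of eigenvalues of $X$ in an algebraic closure. Put $\iota(t)=t/(t-1)$ and $\psi(t)=t\,\iota(t)$. The map $\iota$ is an involution, so $\psi\circ\iota=\psi$. By (i), $\iota(\Omega)=\Omega$.

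In (ii), $X$ is block triangular with respect to $P$, so its block diagonal part has the same eigenvalues. Hence $\psi(\Omega)=\Omega$, and $\psi$ is injective on the finite set $\Omega$. It follows that $\iota(t)=t$ on $\Omega$, that is, $\Omega\subseteq\{0,2\}$. If $2\ne0$, then $\psi(2)=4\notin\{0,2\}$, so $2\notin\Omega$. Thus $\Omega\subseteq\{0\}$. ∎

Let $\Gamma$ be a finite alphabet. Consider operators $U_1,U_2,\Theta,A,B,C$ and $K_\gamma,L_\gamma$ $(\gamma\in\Gamma)$ on a space $E$, subject to the following conditions.

- **(G1)** $U_1$ and $U_2$ are invertible and commute, and $\Theta$ commutes with all the listed operators.
- **(G2)** $A,B,C,K_\gamma,L_\gamma$ are commuting idempotents, $\sum_\gamma L_\gamma=1$, and $L_\gamma L_{\gamma'}=0$ for $\gamma\ne\gamma'$.
- **(G3)** $A$ and the $K_\gamma$ commute with $U_2$; $B$ and the $L_\gamma$ commute with $U_1$; and $C$ commutes with $U_1U_2$.
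- **(G4)** $AB=AC=BC$ and $K_\gamma C=L_\gamma C$.
- **(G5)** $(1-A)U_1$ and $(1-B)U_2$ are nilpotent.
- **(G6)** $AU_1(1-(1-A)U_1)^{-1}A=A$ and $BU_2(1-(1-B)U_2)^{-1}B=B$.

By Lemma 3, these conditions can be imposed by a system with auxiliary unknowns.

**Definition 4.** Let $\omega=\omega_0\cdots\omega_{\tau-1}$ be a non-empty word over $\Gamma$, and let $W\ne0$ be a space with an operator $\Theta$. The *grid* of $(\omega,W,\Theta)$ is the direct sum of copies of $W$, indexed by cells $(i,j)\in(\mathbb Z/\tau\mathbb Z)^2$. The cell $(i,j)$ lies in column $i$ and row $j$.

The operator $\Theta$ acts in each cell, while $U_1$ and $U_2$ increase $i$ and $j$, respectively, by one. The operators $A,B,C,K_\gamma,L_\gamma$ project onto the cells with $i=0$, $j=0$, $i=j$, $\omega_i=\gamma$ and $\omega_j=\gamma$, respectively.

If an operator $H$ maps each row into the next one, cyclically, then $(1-B)H$ is nilpotent. Expanding the geometric series gives
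$$BH\big(1-(1-B)H\big)^{-1}B=H^\tau B. \tag{7}$$
The same identity holds for columns, with $A$ in place of $B$.

**Lemma 4.** *Over any field, the solutions of (G1)–(G6) are exactly the direct sums of grids.*

*Proof.* A grid satisfies (G1)–(G5) by inspection, and (G6) by (7).

For the converse, put $P(i)=U_1^{-i}PU_1^i$ for $P\in\{A,K_\gamma,C\}$, and $P(j)=U_2^{-j}PU_2^j$ for $P\in\{B,L_\gamma\}$. These idempotents form a column family $\{A(i),K_\gamma(i)\}$, a row family $\{B(j),L_\gamma(j)\}$ and a diagonal family $\{C(l)\}$, with integer indices.

Conjugate (G2) and (G4) by $U_1^iU_2^j$ and use (G3). This shows that members of different families commute, and that
$$\begin{aligned}A(i)B(j)&=A(i)C(i-j)=B(j)C(i-j),\\ K_\gamma(i)C(i-j)&=L_\gamma(j)C(i-j).\end{aligned} \tag{8}$$

Since $((1-A)U_1)^m=U_1^m(1-A(m))\cdots(1-A(1))$, condition (G5) gives
$$(1-A(m))\cdots(1-A(1))=0 \tag{9}$$
for some $m\ge1$. Expanding (9) shows that the images of the $A(i)$ span $E$. The same holds for the $B(j)$, and hence for the products $A(i)B(j)$. By (8), it holds for the $C(l)$ too.

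We next show that members of the same family commute. Let $P,P'$ belong to the column family. For each $l$, (8) gives $PC(l)=QC(l)$ with $Q$ in the row family. Since $P'$ commutes with $Q$ and $C(l)$, we obtain
$$(PP'-P'P)C(l)=0.$$
The images of the $C(l)$ span $E$, so $PP'=P'P$. The row family is treated in the same way. For the diagonal family, use $C(l)A(i)=B(i-l)A(i)$ and the fact that the images of the $A(i)$ span $E$.

Thus $E$ is the direct sum of the joint eigenspaces of all these idempotents, and $U_1,U_2$ permute the eigenspaces. Consider one orbit of non-zero eigenspaces. By (9) and its analogue for $B$, it contains a space $W$ on which $A=B=1$.

Let $I_A,I_B,I_C$ be the sets of indices at which $A(\cdot),B(\cdot),C(\cdot)$ act as $1$ on $W$. By (8), any two of
$$i\in I_A,\qquad j\in I_B,\qquad i-j\in I_C$$
imply the third. Taking $j=0$ gives $I_C=I_A$, and taking $i=0$ gives $I_B=-I_A$. If $i,l\in I_A$, then $i-l\in I_B$, so $l-i\in I_A$. Hence $I_A$ is a subgroup of $\mathbb Z$, and it is non-zero by (9). We conclude that $I_A=I_B=I_C=\tau\mathbb Z$ for some $\tau\ge1$.

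Let $\omega_j$ be the unique letter for which $L_{\omega_j}(j)=1$ on $W$. By (8), $K_\gamma(i)=L_\gamma(j)$ on $W$ whenever $i\equiv j\pmod\tau$. So $\omega_j$ depends only on $j$ modulo $\tau$, and $K_\gamma(i)=1$ on $W$ exactly when $\omega_i=\gamma$.

The orbit therefore consists of the $\tau^2$ distinct eigenspaces $U_1^iU_2^jW$, $0\le i,j<\tau$, and the idempotents act on them as in Definition 4. By (G6) and (7), $U_1^\tau=U_2^\tau=1$ on $W$. Finally, $\Theta$ preserves $W$ and commutes with both shifts. The sum of the orbit is thus a grid. ∎

### C. Equations from Machines

*Proof of Lemma 2.* We first append to $M$ a deterministic phase that makes its output readable from its sequence of transitions.

For each integer $N_j$, the machine computes $a_j=\lfloor\sqrt{N_j}\rfloor$ and $b_j=N_j-a_j^2\le2a_j$. It then counts down from these numbers, using transitions from a designated set $\Gamma_j$ exactly $a_j$ times and transitions from a designated set $\Gamma_j'$ exactly $b_j$ times. These transitions are used nowhere else. With binary counters, this takes $O(1+\sqrt{N_j})$ steps.

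For each matrix $Y_i$, every transition is labelled with an instruction acting on three registers $(v,u,o)$. The instructions are
$$u\leftarrow v,\qquad o\leftarrow o+u,\qquad u\leftarrow Pu\quad\big(P\in\{1,2,\Theta,A,U_1,U_1^{-1}\}\big).$$
Write $Y_i$ as a sum of at most $\lambda$ terms $2^e\theta^dE_{ab}$, where $E_{ab}$ is a matrix unit, indices start at $0$, and $a,b,d,e\le\lambda$. For each term, the machine issues $u\leftarrow v$, then the instructions that multiply $u$ by $2^e\Theta^dU_1^aAU_1^{-b}$, and then $o\leftarrow o+u$. All other transitions carry the idle instruction $u\leftarrow u$. This takes time polynomial in $\lambda$, with an absolute exponent.

Let $\tau(R)$ be the length of the extended run. Then (c) holds. Also, $\tau(R)$ is at least the order of each output matrix, since the run has written that matrix. By replacing each tape with several tapes that move together, we may assume that all tapes are binary, with blank symbol $0$.

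Let $\Gamma$ be the set of transitions of the extended machine, and impose (G1)–(G6). By Lemma 4, every solution is a direct sum of grids. We now add equations that hold exactly when the word of every grid is an accepting run.

*States.* Require

- $BL_\gamma=0$ if $\gamma$ does not start in the initial state;
- $BU_2L_\gamma=0$ if $\gamma$ does not end in the accepting state;
- $L_{\gamma'}(1-B)U_2L_\gamma=0$ if $\gamma'$ does not start in the state where $\gamma$ ends.

These equations say that each word is a path from the initial state to the accepting state.

*Tapes.* Fix a tape. Suppose that on this tape $\gamma$ reads the bit $r_\gamma$, writes the bit $s_\gamma$, and moves the head by $m_\gamma\in\{-1,0,1\}$. Put $G_\gamma=U_2U_1^{-m_\gamma}$. Add an unknown $D$ with
$$D=(1-B)\sum_\gamma G_\gamma L_\gamma\big((1-A)D+s_\gamma A\big)G_\gamma^{-1}, \tag{10}$$
$$L_\gamma AD=r_\gamma L_\gamma A\qquad(\gamma\in\Gamma). \tag{11}$$

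Equation (10) has at most one solution, even among operators that mix different grids. To see this, let $B_j$, $j\geq 0$, project onto row $j$ of all grids of side greater than $j$. These projections sum to $1$ and commute with $A$ and the $L_\gamma$. Moreover,
$$B_{j+1}(1-B)G_\gamma=B_{j+1}G_\gamma B_j.$$
Hence (10) gives $B_0D=0$ and determines $B_{j+1}D$ from $B_jD$.

To exhibit the solution on a grid of side $\tau$, perform the writes and moves of $\omega_0,\dots,\omega_{j-1}$ on a blank circular tape of length $\tau$. Let $D$ act on the cell $(i,j)$, $0\le j<\tau$, as multiplication by the bit lying $i$ places to the right of the head. This operator satisfies (10): the bracket overwrites the scanned bit, and conjugation by $G_\gamma$ moves the cell $(i,j)$ to $(i-m_\gamma,j+1)$.

Equation (11) now says that every transition reads the bit actually scanned. In $\tau$ transitions the head scans at most $\tau$ consecutive positions, so the circular tape behaves like an infinite one. After these equations are imposed for every tape, the permitted words are exactly the accepting runs.

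*Output integers.* Define
$$P_j=\Big(\sum_{\gamma\in\Gamma_j}K_\gamma\Big)\Big(\sum_{\gamma\in\Gamma_j}L_\gamma\Big),\qquad Q_j=A\sum_{\gamma\in\Gamma_j'}L_\gamma.$$
On a grid these project onto $a_j^2$ cells and $b_j$ cells, respectively. Their ranks add up to $N_j\dim W$.

*Output matrices.* Fix $i$. Let $J_\gamma$ be the $3\times3$ operator matrix by which the instruction of $\gamma$ for $Y_i$ acts on $(v,u,o)\in E^3$. Let $U_2,L_\gamma,B$ act componentwise on $E^3$, and put
$$H=\sum_\gamma U_2L_\gamma J_\gamma.$$
Each $J_\gamma$ preserves rows and commutes with $U_2$. Thus $H$ maps each row into the next. In particular, $1-(1-B)H$ is invertible, and naming its inverse imposes no restriction.

Define $\hat Y_i$ to be the $(3,1)$ entry of the left side of (7). On a grid, that operator vanishes outside row $0$ and acts on row $0$ as $J_{\omega_{\tau-1}}\cdots J_{\omega_0}$. Its $(3,1)$ entry gives the final value of $o$ when the registers start at $(v,0,0)$. On row $0$, the operator $U_1^aAU_1^{-b}$ is the matrix unit $E_{ab}$. Hence $\hat Y_i$ is $Y_i(\Theta)$ bordered by zeros.

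This proves (a). The grid of any accepting run, with any $W\ne0$ and any $\Theta$, satisfies all the conditions imposed, which proves (b). ∎

## V. Discussion

The correspondence of [5] between solutions and representable discrete polymatroids was shown to be as rich as linear algebra and computability allow. Every closed r.e. class of representations is the class of marked minors of one network, and solutions of polynomial dimension give exactly the closed classes in NP.

Theorem 1 leaves the dimension of the solution free. When the dimension is recorded, Theorem 2 and Corollary 2 realize many profiles exactly, and Theorem 3 classifies solvability up to finitely many dimensions over each field. An exact description of all profiles is not obtained here. Every profile can be generated by a machine in time polynomial in $k$ and $\log q$, by guessing a solution. Theorem 2 requires time $O(\sqrt k)$ and a bound on $q$, and closing this gap remains open.
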